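\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\title{\textbf{A Short Proof of Band Validity for\\ Functional Difference-in-Differences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nie, Ling and Ran that multiplier bands around a cross-fitted, doubly robust difference-in-differences estimator cover the whole effect curve with the nominal limiting probability. The estimation error is treated as one more multiplier draw, with all multipliers equal to one. By symmetry, it exceeds $m$ simulated draws with probability tending to $1/(m+1)$. These numbers are the moments of the uniform law, and they determine the coverage. The proof needs no conditional weak convergence, covering argument, modulus of continuity, or convergence of quantiles. It starts from the original assumptions, includes the asymptotic expansion and the Gaussian limits, and uses the central limit theorem only in finite dimensions. It also removes the original hypothesis on the law of the limiting supremum and applies uniformly in the number of draws.
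\end{abstract}

\section{Introduction}\label{sec:intro}
When the outcome is a curve, a treatment may act on some parts of the domain and leave others alone. Locating those parts calls for a band that covers the effect at all points together. Its critical value is usually simulated, so a coverage proof must relate one estimation error to many simulated errors.

Difference-in-differences (DiD) identifies effects from an assumption on untreated trends. \citet{abadie2005} adjusts for covariates by weighting, and \citet{santanna2020} give doubly robust estimators. \citet{nie2026}, henceforth NLR, combine the doubly robust score with cross-fitting \citep{chernozhukov2018} for curves observed fully or ultra-densely. Their Theorems~1--3 give an expansion and Gaussian limits. These lead to their main inferential result, Theorem~4, on bands calibrated over a grid and valid over the continuum. Its proof shows that the conditional law of the multiplier process converges, then the simulated distribution function, and then its quantile. \citet{heinrichs2026} also base their bands on conditional weak convergence, in a multi-period design without covariate adjustment. \citet{luedtke2024} prove consistency of bootstrap thresholds for general cross-fitted Hilbert-valued estimators.

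Several ideas from the resampling literature suggest a shorter route. \citet{bucher2019}, building on the two-copy device of \citet{hoeffding1952}, show that conditional bootstrap consistency is equivalent to unconditional convergence of a statistic jointly with its replicates. \citet{canay2017} and \citet{huang2026} obtain validity from approximate symmetry. \citet{hall1986} controls coverage uniformly in the number of draws. \citet{paul2026} bound the coverage error by the distance from uniformity of the statistic's conditional rank, the prepivoted root of \citet{beran1987}. They note that only $B$ moments of this rank matter for $B$ draws, and they control the distance through conditional consistency.

We compute the moments of the conditional rank directly. Its $m$th moment is the unconditional probability that the estimation error exceeds $m$ draws; this is Hoeffding's device with $m$ copies and a random threshold. A single central limit argument makes these $m+1$ quantities asymptotically independent and identically distributed, so the probability tends to $1/(m+1)$. The same argument gives the Gaussian limit of the estimator and uniform consistency of its standard deviation. Nuisance estimation is handled by the usual cross-fitting calculation, carried out once in a norm that controls both the estimator and the draws. We thereby prove Theorems~1--4 of NLR without using any of their lemmas.

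Section~\ref{sec:method} defines the estimator, Sections~\ref{sec:theory}--\ref{sec:bands} state the results, and Section~\ref{sec:discussion} compares the two proofs. All three theorems are proved in the Appendix.

\section{Methodology}\label{sec:method}
\subsection{Setup and Notation}
The model and the estimator are those of NLR. A unit has covariates $X$, a group label $D\in\{0,1\}$, and potential curves $Y_0^d,Y_1^d$ in $\cH=L^2[0,1]$. The subscript is the period and $d\in\{0,1\}$ is the treatment regime. For the realized curves $Y_0,Y_1$, put $\Delta Y=Y_1-Y_0$, and let $P$ be the law of $W=(\Delta Y,D,X)$. We write $Pf=\int f\,dP$, holding any fitted components of $f$ fixed. Set
\[
 p_0=\E D,\qquad \pi_0(X)=\E(D\mid X),\qquad \mu_0(X)=\E(\Delta Y\mid X,D=0).
\]

\subsection{Target Estimand and Identification}
The effect curve of interest is $\tau_0=\E(Y_1^1-Y_1^0\mid D=1)$.

\begin{assumption}[Identification]\label{a:id}
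The potential curves are Bochner integrable in $\cH$, and units do not interfere. Almost surely, $Y_0=Y_0^0=Y_0^1$, $Y_1=Y_1^D$, and $\pi_0(X)\in[c_0,1-c_0]$ for a constant $c_0>0$. The trend $\E(Y_1^0-Y_0^0\mid X,D=d)$ is the same for $d=0$ and $d=1$.
\end{assumption}

Introduce the odds, weight, and residual
\[
 \omega_0=\pi_0/(1-\pi_0),\qquad w=D-(1-D)\omega_0(X),\qquad R=\Delta Y-\mu_0(X).
\]
They satisfy
\begin{equation}\label{eq:three}
 \E\{(1-D)R\mid X\}=0,\qquad \E(w\mid X)=0,\qquad \E(DR)=p_0\tau_0.
\end{equation}
The first two identities follow from the definitions. For the third, on $\{D=1\}$ we have $R=(Y_1^1-Y_1^0)+\{Y_1^0-Y_0^0-\mu_0(X)\}$, and the term in braces has mean zero given $X$ and $D=1$ by Assumption~\ref{a:id}. The influence function of NLR is
\[
 \phi(W)=(wR-D\tau_0)/p_0,
\]
and \eqref{eq:three} gives $P\phi=0$.

\subsection{Cross-fitted Doubly Robust Estimator}
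Split $n$ units into folds $\cI_1,\ldots,\cI_K$ of sizes $n_k$. Let $\widehat\pi_k,\widehat\mu_k$ be fits of $\pi_0,\mu_0$ trained outside $\cI_k$, and form $\widehat\omega_k,\widehat w_k$ by substituting $\widehat\pi_k$ for $\pi_0$. For $i\in\cI_k$, let $\widehat{\Delta Y}_i$ be the difference of the two curves reconstructed for unit $i$ in that fold, and put
\[
 \widetilde q_i=\widehat w_k(W_i)\{\widehat{\Delta Y}_i-\widehat\mu_k(X_i)\}.
\]
The estimator and its estimated influence contributions are given by
\begin{equation}\label{eq:est}
 \widehat p=\frac1n\sum_iD_i,\qquad
 \widehat\tau=\frac1{n\widehat p}\sum_i\widetilde q_i,\qquad
 \widehat\phi_i=\frac{\widetilde q_i-D_i\widehat\tau}{\widehat p}.
\end{equation}
The $\widehat\phi_i$ sum to zero, so the centering applied by NLR leaves them unchanged. On $\{\widehat p=0\}$, whose probability tends to zero, set $\widehat\tau=\widehat\phi_i=0$.

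\section{Asymptotic Theory}\label{sec:theory}
\subsection{Preliminaries}
Let $(\cE,\|\cdot\|)$ be a separable Hilbert space continuously embedded in $\cH$. The cases of interest are $\cH$ and $\cV=H^1[0,1]$, where $\|f\|_{\cV}^2=\|f\|_{\cH}^2+\|f'\|_{\cH}^2$. Elements of $\cV$ are identified with their absolutely continuous versions, for which
\begin{equation}\label{eq:embed}
 \|f\|_\infty\leq\min_t|f(t)|+\int_0^1|f'|\leq\sqrt2\,\|f\|_{\cV}.
\end{equation}
For scalar or $\cE$-valued functions of $X$, the $L^2(P)$ norm is $\|\cdot\|_2$.

Besides the finite-dimensional central limit theorem and law of large numbers, we use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $A_n\geq0$ and $\E(A_n\mid\mathcal A_n)=o_p(1)$ for some $\sigma$-fields $\mathcal A_n$, then $A_n=o_p(1)$. Indeed, $\E(A_n\wedge1)\leq\E\{\E(A_n\mid\mathcal A_n)\wedge1\}\to0$.
\item In a separable metric space, weak convergence can be tested on bounded Lipschitz functions. If $A_n\Rightarrow A$, and measurable maps satisfy $g_n(x_n)\to g(x)$ whenever $x_n\to x$ with $x$ in a set that carries the law of $A$, then $g_n(A_n)\Rightarrow g(A)$ \citep[Lemma~18.9 and Theorem~18.11]{vandervaart1998}.
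\item Distribution functions that converge weakly to a continuous distribution function converge uniformly \citep[Lemma~2.11]{vandervaart1998}.
\end{enumerate}

\subsection{Assumptions}
We keep the assumptions of NLR and their numbering.

\begin{assumption}[Sampling and moments]\label{a:mom}
Assumption~\ref{a:id} is in force, units have independent records, and the $W_i$ are i.i.d.\ with law $P$. Moreover, $\E\|\Delta Y\|^2<\infty$, and $\E(\|R\|^2\mid X,D=0)\leq M$ almost surely for a constant $M$.
\end{assumption}

\begin{assumption}[Cross-fitting]\label{a:cf}
The split is independent of the records, $K$ is fixed, and each $n_k/n$ has a positive limit. Units in $\cI_k$ play no part in training $\widehat\pi_k$, $\widehat\mu_k$, or the shared components of the curve reconstructions for fold $k$. Each $\widehat\pi_k$ takes values in $[c,1-c]$ for a constant $c\in(0,c_0)$.
\end{assumption}

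\begin{assumption}[Nuisance rates]\label{a:rate}
Let $\widehat\mu_k^{\rm lat}$ be the outcome fit obtained from the true training curves. With $a_n=\max_k\|\widehat\pi_k-\pi_0\|_2$ and $b_n=\max_k\|\widehat\mu_k^{\rm lat}-\mu_0\|_2$, each of $a_n$, $b_n$, and $\sqrt n\,a_nb_n$ is $o_p(1)$.
\end{assumption}

\begin{assumption}[Curve accuracy and response stability]\label{a:curve}
Let $r_n$ be the largest $\cE$-norm error of a reconstructed curve over all units, periods, and folds, so that $r_n=0$ under full observation. Then $\sqrt n\,r_n=o_p(1)$, and $\max_k\sup_x\|\widehat\mu_k(x)-\widehat\mu_k^{\rm lat}(x)\|\leq C_nr_n$ for some $C_n=O_p(1)$.
\end{assumption}

Let $\cF_k$ be generated by the split, the records outside $\cI_k$, and the fits trained on them. Given $\cF_k$, the $W_i$ with $i\in\cI_k$ are i.i.d.\ with law $P$. Jensen's inequality gives $c_0\|\mu_0(X)\|^2\leq\E(\|\Delta Y\|^2\mid X)$. Hence $R$ is square integrable in $\cE$, $\tau_0\in\cE$ by \eqref{eq:three}, and $P\|\phi\|^2<\infty$.

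\subsection{Asymptotic Linearity}
\begin{theorem}[Expansion]\label{t:exp}
Under Assumptions~\ref{a:mom}--\ref{a:curve},
\[
 \Big\|\sqrt n(\widehat\tau-\tau_0)-\frac1{\sqrt n}\sum_i\phi(W_i)\Big\|=o_p(1),
 \qquad
 \frac1n\sum_i\|\widehat\phi_i-\phi(W_i)\|^2=o_p(1).
\]
\end{theorem}

The first assertion is Theorem~1 of NLR.

\subsection{Joint Weak Convergence}
The covariance operator of $\phi$ on $\cE$ is positive with finite trace $P\|\phi\|^2$. It therefore has an orthonormal eigenbasis $(\psi_j)$ with summable eigenvalues $\lambda_j\geq0$. For independent standard normal $\zeta_j$, the series $\G=\sum_j\sqrt{\lambda_j}\,\zeta_j\psi_j$ converges in mean square to a centered Gaussian element with the covariance of $\phi$.

Let the multipliers $\xi_{ib}$, $i,b\geq1$, be i.i.d.\ with mean zero and variance one, independent of the data. Here ``data'' includes the split and all fits. NLR use standard normal multipliers. Define
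\[
 \G_{n0}=\sqrt n(\widehat\tau-\tau_0),\qquad
 \G_{nb}=\frac1{\sqrt n}\sum_i\xi_{ib}\widehat\phi_i\quad(b\geq1).
\]
When $\cE=\cV$, also put $\sigma^2(t)=P\{\phi(t)^2\}$ and $\widehat\sigma^2(t)=n^{-1}\sum_i\widehat\phi_i(t)^2$. By \eqref{eq:embed} and dominated convergence, $\G$ then has continuous paths and the continuous covariance kernel $P\{\phi(s)\phi(t)\}$.

\begin{theorem}[Joint limit]\label{t:joint}
Under Assumptions~\ref{a:mom}--\ref{a:curve}, for each fixed $m\geq0$,
\[
 (\G_{n0},\ldots,\G_{nm})\Rightarrow(\G_0,\ldots,\G_m)\quad\text{in }\cE^{m+1},
\]
where the $\G_b$ are independent copies of $\G$. If $\cE=\cV$, then also $\|\widehat\sigma-\sigma\|_\infty=o_p(1)$.
\end{theorem}

The convergence is unconditional. The case $m=0$, $\cE=\cH$ gives Theorem~2 of NLR. For $\cE=\cV$, inequality \eqref{eq:embed} carries the expansion and the limit to $C[0,1]$, which gives their Theorem~3.

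\section{Inference and Confidence Bands}\label{sec:bands}
\begin{assumption}[Sobolev regularity]\label{a:sob}
The space in Assumptions~\ref{a:mom}--\ref{a:curve} is $\cE=\cV$, and $\sigma$ is bounded away from zero.
\end{assumption}

Let $\cT_n\subset[0,1]$ be grids with fill distance $\delta_n=\sup_t\min_{s\in\cT_n}|t-s|$. The simulated statistics are
\[
 T_{nb}=\max_{t\in\cT_n}|\G_{nb}(t)|/\widehat\sigma(t)\qquad(b\geq1).
\]
A ratio with zero denominator is read as zero. Let $\widehat c_{\ell,B}$ be the $\ell$th smallest of $T_{n1},\ldots,T_{nB}$. The resulting band has coverage
\[
 \gamma_n(\ell,B)=\Pr\big\{|\widehat\tau(t)-\tau_0(t)|\leq\widehat c_{\ell,B}\,\widehat\sigma(t)/\sqrt n\ \text{ for all }t\in[0,1]\big\}.
\]

\begin{theorem}[Simultaneous coverage]\label{t:band}
Under Assumption~\ref{a:sob}, if $\delta_n\to0$, then
\[
 \sup_{B\geq1}\ \max_{1\leq\ell\leq B}\Big|\gamma_n(\ell,B)-\frac{\ell}{B+1}\Big|\longrightarrow0.
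\]
In particular, for $\alpha\in(0,1)$ and any $B_n\to\infty$, the band that uses the empirical $(1-\alpha)$ quantile of $B_n$ draws has coverage tending to $1-\alpha$.
\end{theorem}

The last assertion is Theorem~4 of NLR. They additionally assume that $T=\|\G/\sigma\|_\infty$ has a continuous, strictly increasing distribution function near its $(1-\alpha)$ quantile. Our proof needs only that $T$ has no atoms, which always holds here (Lemma~\ref{l:atom}).

\begin{remark}[The residual bound]
The constant $M$ of Assumption~\ref{a:mom} is used only to show $P\{(1-D)u^2\|R\|^2\}=o_p(1)$ for $u=\widehat\omega_k-\omega_0$. Since $|u|\leq1/c$, this quantity is at most $L\|u\|_2^2+c^{-2}P\{\|R\|^2\1(\|R\|^2>L)\}$ for every $L>0$. Letting $n\to\infty$ and then $L\to\infty$ shows that all three theorems hold without that bound.
\end{remark}

\section{Discussion}\label{sec:discussion}
Coverage depends only on the rank of the estimation error among the draws. Working with that rank makes it unnecessary to find the limit of the conditional law or of the critical value. Table~\ref{tab:compare} lists the effect on each stage of the original argument. The cross-fitting calculation and the projection proof of the Hilbert-space central limit theorem are classical and appear in NLR too. Here each is used once, and the remaining work is the symmetry argument and the short Lemma~\ref{l:atom}.

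\begin{table}[ht]
\centering\small
\caption{Steps from the assumptions to simultaneous coverage.}\label{tab:compare}
\begin{tabular}{p{0.19\textwidth}p{0.38\textwidth}p{0.32\textwidth}}
\toprule
Stage & NLR & This paper\\
\midrule
Nuisance and curve errors & Drift lemma, three remainders, and a separate bound for $\widehat\phi_i$ & One bound, \eqref{eq:key}\\\addlinespace
Estimator limit & Projection argument & Projection argument\\\addlinespace
Multiplier limit & Second projection argument, for conditional laws & Extra coordinates in the same limit\\\addlinespace
Variance function & Uniform law of large numbers through a net of $[0,1]^2$ & One more coordinate\\\addlinespace
Grid & H\"older bounds for $\widehat\sigma$ and the studentized processes & Continuity of the limit path\\\addlinespace
Critical value & Empirical-distribution inequality, quantile consistency, and a sandwich bound & Moment identity \eqref{eq:moments} and uniform order statistics\\
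\bottomrule
\end{tabular}
\end{table}

The shorter argument does not produce the $\delta_n^{1/2}$ grid rate in Lemma~1 of NLR, which the coverage statement does not require. Their efficiency bound and their constructions satisfying Assumptions~\ref{a:rate}--\ref{a:curve} are separate results that we neither use nor reprove. As in their paper, the limits concern a fixed law $P$, and coverage averages over both the data and the multipliers.

\begin{thebibliography}{99}
\bibitem[Abadie(2005)]{abadie2005}
Abadie, A. (2005). Semiparametric difference-in-differences estimators. \emph{The Review of Economic Studies} 72, 1--19.

\bibitem[Beran(1987)]{beran1987}
Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.

\bibitem[B\"ucher and Kojadinovic(2019)]{bucher2019}
B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{Journal of Theoretical Probability} 32, 1145--1165. arXiv:1706.01031.

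\bibitem[Canay et~al.(2017)]{canay2017}
Canay, I.~A., Romano, J.~P. and Shaikh, A.~M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} 21, C1--C68.

\bibitem[Hall(1986)]{hall1986}
Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. \emph{The Annals of Statistics} 14, 1453--1462.

\bibitem[Heinrichs and Schumann(2026)]{heinrichs2026}
Heinrichs, F. and Schumann, M. (2026). Functional difference-in-differences. arXiv:2612.15145.

\bibitem[Hoeffding(1952)]{hoeffding1952}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{The Annals of Mathematical Statistics} 23, 169--192.

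\bibitem[Huang(2026)]{huang2026}
Huang, K.~H. (2026). Data augmented bootstrap: Unifying confidence interval construction by approximate invariance. arXiv:2606.09049.

\bibitem[Luedtke and Chung(2024)]{luedtke2024}
Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. \emph{The Annals of Statistics} 52, 1534--1563. arXiv:2303.16711.

\bibitem[Nie et~al.(2026)]{nie2026}
Nie, J., Ling, C. and Ran, M. (2026). Semiparametric inference for functional difference-in-differences. arXiv:2605.26964.

\bibitem[Paul and Kuchibhotla(2026)]{paul2026}
Paul, M. and Kuchibhotla, A.~K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

\bibitem[Sant'Anna and Zhao(2020)]{santanna2020}
Sant'Anna, P.~H.~C. and Zhao, J. (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics} 219, 101--122.

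\bibitem[van~der Vaart(1998)]{vandervaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge: Cambridge University Press.

\bibitem[Ylvisaker(1968)]{ylvisaker1968}
Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. \emph{The Annals of Mathematical Statistics} 39, 261--262.
\end{thebibliography}

\clearpage
\appendix
\section*{Appendix: Proofs}
Set $\xi_{i0}=1$. For an array $f=(f_1,\ldots,f_n)\in\cE^n$, write
\[
 S_bf=\frac1{\sqrt n}\sum_i\xi_{ib}f_i\quad(b\geq0),\qquad
 \|f\|_n^2=\frac1n\sum_i\|f_i\|^2.
\]
A function of $W$ is identified with the array of its values at $W_1,\ldots,W_n$.

\subsection*{Asymptotic linearity}
\begin{proof}[Proof of Theorem~\ref{t:exp}]
Give $\cE^n$ the norm $N(f)=(\|S_0f\|^2+\|f\|_n^2)^{1/2}$. We show that the score errors $e_i=\widetilde q_i-(wR)(W_i)$ satisfy
\begin{equation}\label{eq:key}
 N(e)=o_p(1).
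\end{equation}
Since $K$ is fixed, it suffices to treat one fold, setting the entries outside $\cI_k$ to zero. Because $|\widehat w_k|\leq1/c$, replacing $\widehat{\Delta Y}_i$ by $\Delta Y_i$ with the fits held fixed moves each entry by at most $2r_n/c$. It therefore changes $N$ by at most $2\sqrt{n+1}\,r_n/c=o_p(1)$.

After this replacement the entries are $h(W_i)$, where, with $u=\widehat\omega_k-\omega_0$ and $v=\widehat\mu_k-\mu_0$,
\[
 h=\{w-(1-D)u\}(R-v)-wR=-(1-D)uR-\widehat w_kv.
\]
By \eqref{eq:three}, $Ph=P\{(1-D)uv\}$. Thus
\[
 \|Ph\|\leq\|u\|_2\|v\|_2,\qquad P\|h\|^2\leq2M\|u\|_2^2+2c^{-2}\|v\|_2^2.
\]
Here $\|u\|_2\leq a_n/c^2$ and $\|v\|_2\leq b_n+C_nr_n$, so $\sqrt n\,\|Ph\|$ and $P\|h\|^2$ are $o_p(1)$. Expanding the square gives
\[
 \E\big[N\big((h(W_i)\1(i\in\cI_k))_i\big)^2\bigm|\cF_k\big]
 =\frac{2n_k}{n}P\|h\|^2+\frac{n_k(n_k-1)}{n}\|Ph\|^2=o_p(1),
\]
and (F1) proves \eqref{eq:key}.

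The definitions \eqref{eq:est} now read
\[
 \widehat p\,\sqrt n(\widehat\tau-\tau_0)=p_0S_0\phi+S_0e,\qquad
 \widehat p\,\widehat\phi_i=p_0\phi(W_i)+e_i-D_i(\widehat\tau-\tau_0).
\]
We have $\widehat p\to_pp_0>0$, and $N(\phi)=O_p(1)$ because $\E N(\phi)^2=2P\|\phi\|^2$. The first identity therefore gives the expansion, and with it $\|\widehat\tau-\tau_0\|=o_p(1)$. The second then gives $\|\widehat\phi-\phi\|_n=o_p(1)$.
\end{proof}

\subsection*{Joint limit}
\begin{proof}[Proof of Theorem~\ref{t:joint}]
We write the proof for $\cE=\cV$; for other $\cE$, omit the last coordinate throughout. Put $s_f(t)=\{n^{-1}\sum_if_i(t)^2\}^{1/2}$. In $\cE^{m+1}\times C[0,1]$, with the sum of the coordinate norms, define
\[
 \Theta_n(f)=(S_0f,\ldots,S_mf,s_f),\qquad \Theta=(\G_0,\ldots,\G_m,\sigma).
\]
For arrays $f,g$ determined by the data and for $b\geq1$,
\begin{equation}\label{eq:lip}
 \E(\|S_bf-S_bg\|^2\mid\text{data})=\|f-g\|_n^2,\qquad
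 \|s_f-s_g\|_\infty\leq\sqrt2\,\|f-g\|_n.
\end{equation}
The inequality follows from the triangle inequality in $\mathbb R^n$ and \eqref{eq:embed}. Theorem~\ref{t:exp}, \eqref{eq:lip}, and (F1) give $(\G_{n0},\ldots,\G_{nm},\widehat\sigma)=\Theta_n(\phi)+o_p(1)$. It remains to prove $\Theta_n(\phi)\Rightarrow\Theta$.

Let $Q_J$ project onto the span of $\psi_1,\ldots,\psi_J$, and let $\sigma_J^2(t)=P\{(Q_J\phi)(t)^2\}$. The relation $\E\xi_{ib}\xi_{ib'}=\1(b=b')$ holds for all $b,b'\geq0$, including the index zero. For each $i$, the variables $\xi_{ib}\langle\phi(W_i),\psi_j\rangle$, $0\leq b\leq m$, $j\leq J$, are consequently centered and uncorrelated, with variances $\lambda_j$. Also, $s_{Q_J\phi}^2$ is a linear combination of the finitely many bounded functions $\psi_j\psi_{j'}$ with sample means as coefficients. The multivariate central limit theorem and the law of large numbers yield
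\[
 \Theta_n(Q_J\phi)\Rightarrow\Theta^J:=(Q_J\G_0,\ldots,Q_J\G_m,\sigma_J).
\]

Put $\varepsilon_J^2=\sum_{j>J}\lambda_j$. Each $S_b(\phi-Q_J\phi)$, $b\geq0$, has independent centered summands, so
\[
 \E\|S_b(\phi-Q_J\phi)\|^2=\E\|\phi-Q_J\phi\|_n^2=\E\|\G-Q_J\G\|^2=\varepsilon_J^2.
\]
The triangle inequality in $L^2(P)$ and \eqref{eq:embed} give $\|\sigma-\sigma_J\|_\infty\leq\sqrt2\,\varepsilon_J$. With \eqref{eq:lip}, it follows that $\Theta_n(\phi)-\Theta_n(Q_J\phi)$ and $\Theta-\Theta^J$ both have expected norm at most $(m+3)\varepsilon_J$. Hence, for every bounded $1$-Lipschitz function $F$,
\[
 \limsup_n|\E F\{\Theta_n(\phi)\}-\E F(\Theta)|\leq2(m+3)\varepsilon_J.
\]
Let $J\to\infty$ and apply (F2).
\end{proof}

\subsection*{Absence of ties}
The following property of Gaussian maxima is classical; see \citet{ylvisaker1968}. We include a proof.

\begin{lemma}[No atoms]\label{l:atom}
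Under Assumption~\ref{a:sob}, the law of $T=\|\G/\sigma\|_\infty$ has no atoms.
\end{lemma}
\begin{proof}
The Gaussian process $Z=\G/\sigma$ has continuous paths and a continuous covariance $\rho$ with $\rho(t,t)=1$. Cover $[0,1]$ by finitely many closed subintervals $A$ such that $\rho\geq1/2$ on $A\times A$. Fix such an $A$ and a point $s\in A$. The process $Z^\perp=Z-Z(s)\rho(s,\cdot)$ is uncorrelated with $Z(s)$ and hence independent of it. Given $Z^\perp$,
\[
 \max_AZ=\max_{t\in A}\{Z^\perp(t)+Z(s)\rho(s,t)\}
\]
is a strictly increasing function of the standard normal variable $Z(s)$. So $\max_AZ$ has no atoms, and by symmetry neither does $\max_A(-Z)$. Finally, $T$ always equals one of these finitely many maxima.
\end{proof}

\subsection*{Simultaneous coverage}
\begin{proof}[Proof of Theorem~\ref{t:band}]
Put $T_{n0}=\sup_{t\in[0,1]}|\G_{n0}(t)|/\widehat\sigma(t)$. The band covers exactly when $T_{n0}\leq\widehat c_{\ell,B}$, except possibly when $\widehat\sigma$ has a zero. By Theorem~\ref{t:joint}, that exception has probability $\eta_n\to0$.

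If $f_n\to f$ in $C[0,1]$, then $\max_{\cT_n}|f_n|\to\|f\|_\infty$, since $f$ is continuous and $\delta_n\to0$. As $\min_t\sigma(t)>0$, Theorem~\ref{t:joint} and (F2) show that $(T_{n0},\ldots,T_{nm})$ converges weakly to $m+1$ independent copies of $T$. These are almost surely distinct by Lemma~\ref{l:atom}, and each is equally likely to be the largest.

Define the conditional rank $U_n=\Pr(T_{n1}<T_{n0}\mid\text{data})$. Given the data, $T_{n0}$ is fixed and the draws are i.i.d. Thus, for every $m\geq1$,
\begin{equation}\label{eq:moments}
 \E U_n^m=\Pr(T_{n1}<T_{n0},\ldots,T_{nm}<T_{n0})
 \longrightarrow\frac1{m+1}=\int_0^1x^m\,dx.
\end{equation}
Polynomials are dense in $C[0,1]$, so $U_n$ converges weakly to the uniform law. By (F3),
\[
 d_n:=\sup_{x\in[0,1]}|\Pr(U_n\leq x)-x|\longrightarrow0.
\]

The event $T_{n0}\leq\widehat c_{\ell,B}$ says that fewer than $\ell$ of the $B$ draws lie strictly below $T_{n0}$. Given the data, this count is binomial with parameters $B$ and $U_n$. So is the number of $\nu_1,\ldots,\nu_B$ strictly below $U_n$, where the $\nu_b$ are i.i.d.\ uniform on $[0,1]$ and independent of the data. Hence
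\[
 \Pr(T_{n0}\leq\widehat c_{\ell,B})=\Pr(U_n\leq\nu_{(\ell)}),
\]
where $\nu_{(\ell)}$ is the $\ell$th smallest of the $\nu_b$. Conditioning on $\nu_{(\ell)}$, whose mean is $\ell/(B+1)$, gives
\[
 \Big|\gamma_n(\ell,B)-\frac{\ell}{B+1}\Big|\leq d_n+\eta_n.
\]
The right side tends to zero and depends on neither $\ell$ nor $B$. For the last assertion take $\ell=\lceil(1-\alpha)B_n\rceil$. Interpolated versions of the empirical quantile lie between order statistics with indices $(1-\alpha)B_n+O(1)$, so they give the same limit.
\end{proof}
\end{document}
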